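# The Horizon Price of Fast Decision Transfer for Typical Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuation law learned from observable histories can be reused across objectives. Xu, Yuan, and Zhan (2026) show that joint-KL error $\Delta$ then costs regret of order $\sqrt\Delta$ at a near tie and of order $\Delta$ under strong concavity. Their near ties are tuned to one objective. We ask what happens for a typical objective, obtained by drawing the cost of each action in each period at random.

Expected plug-in regret is then linear in $\Delta$, with no curvature, margin, or Markov assumption. For a fixed number of actions, the best constant over a horizon $H$ is
$$H^{\Theta(\log H/\log\log H)}.$$
The lower bound is a system that reads the costs off the optimizer's own actions and builds a near tie for every cost vector. It also constrains every learning algorithm, even with two candidate models. If costs are announced only $w$ periods ahead, the constant is polynomial in $H$ exactly when $\log (w+1)=O(\sqrt{\log H\log\log H})$. A $\Delta^{2/3}$ bound with a polynomial constant always holds.

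**Keywords:** observable histories; trajectory KL; plug-in regret; smoothed analysis; isolation lemma

## 1 Introduction

Xu, Yuan, and Zhan (2026) propose to learn the controlled law $q^\star(z_{t+1}\mid h_t,a_t)$ once and then optimize many objectives under it. If $\Delta$ is the worst joint KL over decision rules, their Theorem 6 bounds plug-in regret by $B\sqrt{2\Delta}$ for every objective of range $B$. A near tie makes this bound sharp. Their linear bound needs a convex decision set, strong concavity, and stable gradients, so it does not cover integer orders or staffing levels.

The near ties in their examples disappear when one action's cost moves slightly. This raises a question about reuse: *can one system be near a tie for a typical cost vector, or does a typical cost vector receive the linear rate?*

**Why do histories matter?** For a single decision, random costs separate the best action from the runner-up, and the linear rate is immediate. With $H$ binary decisions, only $H$ random numbers must break ties at exponentially many histories. A union bound over action sequences gives a constant exponential in $H$.

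The obstacle is that optimal actions depend on the costs, and the history records those actions. The system can therefore estimate the costs and tune a later tie to its estimate. We determine how much it gains by doing so.

**The main result.** Let $\Lambda(H,w)$ be the best normalized constant in the linear bound when costs are announced $w$ periods ahead. We prove
$$\log\Lambda(H,w)\asymp \log H+\lambda(w),\qquad \lambda(w):=\frac{\log^2(w+16)}{\log\log(w+16)}. \tag{1}$$
When all costs are known in advance, the constant is superpolynomial but only quasi-polynomial.

**The mechanism.** A period whose cost the system knows accurately can be used to ask the optimizer an accurate binary question about later costs. A block of such periods can measure a later block with polynomially better precision. Each improved estimate consumes at least logarithmically many answers, so the blocks must shrink. The horizon supports about $\log H/\log\log H$ such generations. Our lower bound implements this process, and our upper bound shows that no system does substantially better.

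**Organization and contributions.** Section 2 defines the transfer constant. Section 3 gives the lower and upper bounds behind (1). Section 4 identifies polynomial regimes and consequences for learning. Appendix A discusses earlier work, and Appendix C contains all proofs.

## 2 What Is a Typical Objective?

### 2.1 Controlled laws

A history is $h_t=(z_1,a_1,\dots,a_{t-1},z_t)$. Observation sets are finite and of arbitrary size. Each history has a nonempty feasible action set contained in $\{0,\dots,A-1\}$. The true law $q^\star$ and learned law $\hat q$ are defined at all histories and share the distribution of $z_1$. Put
$$\Delta:=\max_d \mathrm{KL}\big(P^\star_d\,\|\,P^{\hat q}_d\big),$$
where $d$ ranges over deterministic closed-loop rules. We assume $\Delta<\infty$. A law is *exogenous* if its observation kernels do not depend on current or past actions.

### 2.2 Tariffs and advance notice

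Fix a base payoff $F$ on complete trajectories, including all nominal costs. A *tariff* $c$ adds a rebate $c_t(a)$ for using action $a$ in period $t$:
$$F_c(h_{H+1})=F(h_{H+1})+\sum_{t=1}^H c_t(a_t),\qquad c_t(0)=0.$$
The same rebate applies at every history.

**Assumption 1** (Typical tariffs)**.** *The entries $c_t(a)$, $a\neq0$, are independent of each other, of the system's randomness, and of $\hat q$. Each lies in $[0,\sigma]$ and has a known density bounded by $\phi/\sigma$. For every tariff, $F_c$ has range at most $B$ over feasible trajectories.*

With *notice* $w\in\{0,\dots,H-1\}$, the decision at time $t$ may use $h_t$ and $c_1,\dots,c_{t+w}$, with indices truncated at $H$. Let $d^\star$ and $\hat d$ be the backward-induction optimal rules under $q^\star$ and $\hat q$, with ties broken by smallest index. Define
$$\mathrm{Reg}:=\mathbb E^\star_{d^\star}F_c-\mathbb E^\star_{\hat d}F_c,$$
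where both expectations include the tariff. Under *full notice*, $w=H-1$, this is the usual plug-in regret for $F_c$, averaged over $c$.

The *transfer constant* $\Lambda(H,w)$ is the smallest number such that
$$\mathrm{Reg}\le \Lambda(H,w)\,\frac{B^2\Delta}{\sigma}$$
in every binary-action problem with uniform tariffs.

**Remark 1** (Why costs vary by period)**.** Suppose action 1 must be used exactly once in two periods. Let its timing select the risky or the safe option in the square-root example of Xu et al. (2026, Theorem 6). If $c_1=c_2$, the tariff cancels. Thus one random cost shared by all periods does not give linear transfer.

## 3 The Transfer Constant: Lower and Upper Bounds

### 3.1 A near tie for every tariff

**Theorem 1** (Quasi-polynomial lower bound)**.** *Let $H$ be sufficiently large, and let $D$ be a power of two with $(\log H)^{40}\le D\le\sqrt H$. Put*
$$\Psi:=\exp\left(\frac{\log H\,\log D}{20\log\log H}\right).$$
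*There are a binary-action problem with full notice, $\sigma=1$, and $B=5H$, and two exogenous laws $q^+,q^-$, with the following properties for $q^\star=q^+$ and $\hat q=q^-$.*

1. ***Every tariff.*** *For every $c\in[0,1]^H$, plug-in regret is at least $\Psi B^2\Delta$.*
2. ***Size of the error.*** *We have $0<\Delta<1/4$ and $\log(1/\Delta)=O(D\log^5H)$.*
3. ***Every learner.*** *Let $n=\lfloor 1/(2\Delta)\rfloor$. Any procedure that sees the tariff and $n$ trajectories, and then outputs a decision rule, has expected regret at least $\Psi B^2/(16n)$ under one of $q^+,q^-$.*

The largest admissible $D$ gives $\Psi=H^{\Omega(\log H/\log\log H)}$. Taking $D$ to be a large power of $\log H$ defeats any prescribed polynomial at only quasi-polynomially small $\Delta$. Since the laws are exogenous, all decision rules have the same KL error. Poor coverage therefore plays no role.

With short notice, a linear factor is still necessary.

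**Proposition 1** (Short-notice lower bound)**.** *For all $H$ and $w$,*
$$\Lambda(H,w)\ge\frac1{64}\left\lfloor \frac H{w+1}\right\rfloor.$$

### 3.2 The linear upper bound

**Theorem 2** (Fast transfer without curvature)**.** *For every $A\ge2$ and $\phi\ge1$, there is $C=C(A,\phi)$ such that, under Assumption 1,*
$$\mathrm{Reg}\le H\,e^{C\lambda(w)}\,\frac{B^2\Delta}{\sigma}.$$

The laws, feasible sets, and base payoff may depend on the entire history. The bound needs neither realizability nor bounded log ratios, and it is independent of the observation alphabets.

### 3.3 The horizon price

**Corollary 1** (Order of the transfer constant)**.** *For all sufficiently large $H$ and all $0\le w<H$, relation (1) holds with universal constants. In particular,*
$$\Lambda(H,0)=\Theta(H),\qquad \Lambda(H,H-1)=H^{\Theta(\log H/\log\log H)}.$$
*Along any sequence $w=w(H)$, the constant is polynomial in $H$ if and only if $\log(w+1)=O(\sqrt{\log H\log\log H})$.*

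More notice never lowers the optimal payoff. It can nevertheless make that payoff much harder to attain from an approximate law. These are asymptotic worst-case statements, and we have not optimized the constants in the exponent.

## 4 From the Worst Case to Polynomial Guarantees

### 4.1 Three polynomial bounds

Let $\kappa(h)$ be the largest KL between the true and learned continuations from history $h$, over closed-loop rules.

**Theorem 3** (Polynomial regimes)**.** *Under Assumption 1, the following hold for every notice $w$.*

1. ***A smaller exponent.*** $\mathrm{Reg}\le5\,(HA\phi/\sigma)^{1/3}(B^2\Delta)^{2/3}$.
2. ***Uniform accuracy.*** $\mathrm{Reg}\le 8HA\phi B^2\max_h\kappa(h)/\sigma$.
3. ***A small state.*** *Suppose $F$ is a sum of stage rewards. Suppose the stage rewards, feasible sets, and both laws depend on the past only through a recursively updated state with at most $S$ values per period. Then $\mathrm{Reg}\le2HSA^2\phi B^2\Delta/\sigma$.*

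A superpolynomial constant thus needs three things together: long notice, no small sufficient state, and model error concentrated on rare histories.

### 4.2 Consequences for learning

Suppose the truth is one of $M$ exogenous candidates. Posterior aggregation from $n$ trajectories achieves $\mathbb E\Delta\le\log M/(n+1)$ (Xu et al., 2026, Proposition 2). For a tariff independent of the data, Theorem 2 gives
$$\mathbb E\,\mathrm{Reg}\le H e^{C\lambda(w)}\frac{B^2\log M}{\sigma(n+1)}.$$
Under full notice, part 3 of Theorem 1 shows that a quasi-polynomial factor is necessary in any such $1/n$ guarantee. This holds already at $M=2$, for every estimator and decision procedure.

## 5 Conclusion

Typical period-specific costs give linear KL-to-regret transfer in finite-action problems. The price is quasi-polynomial in the horizon, because a history records what the optimizer's actions reveal about future costs.

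We leave one quantitative question open. With full notice and a polynomial constant, the KL exponent $2/3$ is attainable and the exponent $1$ is not. We do not know which exponents between them are attainable.

## A Related Work and Additional Comparisons

**Transfer from continuation laws.** The model, the error $\Delta$, and the contrast between square-root and linear transfer come from Xu et al. (2026, Theorems 6 and 7). Their lower bounds fix one objective. Theorem 1 holds simultaneously over a full cube of costs.

**Margins and curvature.** Fast plug-in rates usually assume separation between decisions (Audibert and Tsybakov, 2007; Farahmand, 2011) or stability of the optimization problem (Duan and Wainwright, 2024). Suwandi (2026) records a fast planning bound under a positive gap between policy values.

The closest general result is that of Hu, Kallus, and Uehara (2021). Under a margin condition with exponent $\alpha$, they convert $L_p$ action-value error into regret with exponent $p(1+\alpha)/(p+\alpha)$. For $\alpha=1$ and $p=2$, this corresponds to $\Delta^{2/3}$. Part 1 of Theorem 3 uses this standard comparison, with a margin that we derive rather than assume. Theorem 2 goes beyond the comparison by obtaining exponent $1$ from an average error.

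**Isolation and smoothed analysis.** Our perturbation model follows Spielman and Teng (2004) and Beier and Vöcking (2006). The isolation lemma (Mulmuley, Vazirani, and Vazirani, 1987) and its continuous versions give polynomial separation between open-loop plans. Lemma 4 is a closed-loop analogue. Its convexity argument is related to perturbed-leader analyses (Kalai and Vempala, 2005; Abernethy et al., 2014).

Lemma 2 must instead control near ties along every observation scenario, however unlikely. Balancing a union bound against linearly independent small-gap constraints is familiar from smoothed local search (Etscheid and Röglin, 2017). Christ and Yannakakis (2022) study the smoothed running time of policy iteration. To our knowledge, the multiscale bound and its matching construction are new.

**Notice and borrowed tools.** The case $w=0$ has the timing of payoff shocks in Rust (1987). Merlis, Baudry, and Perchet (2024) study how reward lookahead raises the optimal value, whereas we study sensitivity to model error. The Hadamard step in Theorem 1 is a weighing design (Hotelling, 1944). Lemma 3 is the contextual normalized maximum likelihood construction of Liu, Attias, and Roy (2024), applied to actions.

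## B Notation Summary

| Symbol | Meaning |
|---|---|
| $c,\ \sigma,\ \phi,\ w$ | Tariff, its scale, its density bound, and the notice |
| $\Delta,\ \kappa(h)$ | Worst-rule KL from the start and from history $h$ |
| $\varepsilon(h)$ | Error envelope $B\min\{1,\sqrt{2\kappa(h)}\}$ |
| $\gamma_t(h;c)$ | True gap between the two best feasible actions |
| $\Lambda(H,w)$ | Best linear transfer constant |

## C Proofs of the Theoretical Results

### C.1 Proof of Theorem 1

Write $c_t$ for $c_t(1)$. Set
$$L=\lceil\log_2^2H\rceil,\quad R=\left\lfloor\frac{\log(\sqrt H/2)}{\log L}\right\rfloor,\quad \delta=\frac{D^{-R/2}}{4B},\quad x=4\sqrt H\,D^{-R/2}.$$
Then $R=(1+o(1))\log H/(4\log\log H)$, and $x\le1/2$ for large $H$. Both $R$ and $\log_2D$ are at most $\frac12\log_2H$, so $2^L\ge 2D^{1+R/2}$. Hence
$$D2^{-L}+2\delta B\le D^{-R/2}. \tag{2}$$

*Blocks.* Begin the horizon with consecutive blocks $I_0,\dots,I_R$, where $|I_j|=DL^{R-j}$. Their total length is at most $2DL^R\le H$. Let $T$ be the first period of $I_R$. Fix a Hadamard matrix $G\in\{\pm1\}^{D\times D}$, so that $G^\top G=D\,\mathrm{Id}$.

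For $j<R$, divide $I_{j+1}$ into $L^{R-j-1}$ *groups* of $D$ periods. Let $c_g\in[0,1]^D$ be the tariff on group $g$.

Divide $I_j$ into $DL$ consecutive *batches*, labeled lexicographically by $(i,l)\in[D]\times[L]$. Each batch has one period for each group of $I_{j+1}$. The period $s$ labeled $(g,i,l)$ has target $m_s=(Gc_g)_i\in[-D,D]$.

*Estimates computed from actions.* For each $(g,i)$, start with the interval $[-D,D]$. At the period $s$ labeled $(g,i,l)$, let $\theta_s$ be the current midpoint. Keep the upper half if $a_s=1$ and the lower half otherwise. Let $\hat m_{g,i}$ be the midpoint after $L$ steps.

Define $\hat c_g$ by clipping $D^{-1}G^\top\hat m_g$ to $[0,1]^D$, and put $\hat c=0$ on $I_0$. The numbers $\theta_s$ and $\hat c_s$ are functions of earlier actions only. They are fixed before the batch containing $s$ begins.

*Observations.* After each batch, an independent *exit* signal occurs with probability $1-\delta$. After period $T$, a sign $Y\in\{\pm1\}$ is observed. Its mean is $\vartheta$ if no exit has occurred, and $0$ otherwise. All other observations are constant.

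The laws $q^+,q^0,q^-$ have $\vartheta=x,0,-x$, respectively. They are exogenous. The probability of no exit is $p=\delta^{RDL}$, and
$$\Delta=p\,x\log\frac{1+x}{1-x}\in[2px^2,\,3px^2]. \tag{3}$$

*Feasible actions.* A period $s\le T$ is *free* if no exit has yet occurred. Both actions are feasible in free periods. Without an exit, all actions after $T$ are forced to $0$.

Suppose the first exit follows batch $(i,l)$ of $I_j$. Then every later action is forced. In the $r$th period of a group $g$ of $I_{j+1}$, the forced action is
$$\tfrac12\big(1+(2a_s-1)G_{ir}\big),$$
where $s$ is the period labeled $(g,i,l)$. All other later actions are $0$. The rebates collected on $g$ therefore equal $a_sm_s$ plus a term independent of the batch's actions.

*Payoff.* Define
$$F=-\sum_{s\text{ free}}\hat c_sa_s+\begin{cases}-\sum_{s\text{ in the batch of the first exit}}\theta_sa_s,&\text{if an exit occurs},\\ a_TY,&\text{otherwise}.\end{cases}$$
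This function does not involve the tariff. A batch has at most $L^{R-1}$ periods and $|\theta_s|\le D$, so $|F|\le2H$. Thus $F_c$ has range at most $5H=B$.

*The optimizer reveals the tariff.* Fix any tariff and an optimal rule under any of the three laws. Follow its path without exits.

No information arrives within a batch. The batch's action vector therefore maximizes $(1-\delta)X(a)+\delta X'(a)$, where
$$X(a)=\text{constant}+\sum_{s\in\text{batch}}a_s(c_s-\hat c_s+m_s-\theta_s)$$
is the total payoff on exit. The optimal expected total payoff on continuing, $X'(a)$, has range at most $B$. Flipping one action and using $\delta\le1/2$ gives
$$\begin{aligned}a_s=1&\implies m_s\ge\theta_s-|c_s-\hat c_s|-2\delta B,\\ a_s=0&\implies m_s\le\theta_s+|c_s-\hat c_s|+2\delta B.\end{aligned}$$

The final bisection interval for $(g,i)$ has half-length $D2^{-L}$. Each of its endpoints is $\pm D$ or one of these thresholds. By (2),
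$$|\hat m_{g,i}-(Gc_g)_i|\le\max_{s\text{ labeled }(g,i,\cdot)}|c_s-\hat c_s|+D^{-R/2}.$$

Let $\eta_j$ be the Euclidean norm of $c-\hat c$ on $I_j$. Different pairs $(g,i)$ use disjoint periods. The map $D^{-1}G^\top$ scales Euclidean norms by $D^{-1/2}$, and clipping cannot increase the error. Hence
$$\eta_{j+1}\le D^{-1/2}\big(\eta_j+\sqrt H D^{-R/2}\big),\qquad\eta_0\le\sqrt H.$$
Since $D\ge4$, iterating yields
$$|c_T-\hat c_T|\le\eta_R\le2\sqrt HD^{-R/2}=x/2. \tag{4}$$

*Part 1.* Without an exit, the advantage of action 1 at time $T$ is $c_T-\hat c_T+\vartheta$. By (4), the $q^-$-optimal rule chooses $0$. Under $q^+$, changing only this action gains at least $px/2$. By (3), the ratio of its regret to $B^2\Delta$ is at least
$$\frac1{6xB^2}=\frac{D^{R/2}}{600H^{5/2}}.$$
Put $Z=\log H\log D/\log\log H$, so that $Z\ge40\log H$. The logarithm of the last display is at least
$$\left(\tfrac18-o(1)\right)Z-\tfrac1{16}Z\ge Z/20.$$
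Thus $1/(6xB^2)\ge\Psi$.

*Part 2.* By (3), $0<\Delta\le3\delta/4<1/4$, and
$$\log(1/\Delta)\le RDL\log(1/\delta)+2\log(1/x)=O(D\log^5H).$$

*Part 3.* Fix $c$, and let $v^+,v^0,v^-$ be the optimal values under the three laws. Let $\zeta=c_T-\hat c_T$ on the no-exit path of the $q^0$-optimal rule. Reoptimizing only its last free action gives
$$v^\pm\ge v^0+p\big[\max(\zeta\pm x,0)-\max(\zeta,0)\big].$$
By (4), $v^++v^--2v^0\ge p(x-|\zeta|)\ge px/2$.

The value of any fixed rule is affine in $\vartheta$, so its values under $q^+$ and $q^-$ sum to at most $2v^0$. Its two regrets therefore sum to at least $px/2$.

However the actions in the $n$ trajectories are chosen, the two data laws have KL at most $n\Delta\le1/2$. Their total variation distance is at most $1/2$ by Pinsker's inequality. Integrating against the minimum of the two data laws shows that the learner's two expected regrets sum to at least $px/4$. This remains true after averaging over $c$. Since $n\ge1/(4\Delta)$, one of them is at least
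$$\frac{px}8\ge\frac{\Delta}{24x}\ge\frac1{96xn}\ge\frac{\Psi B^2}{16n}.\qquad\square$$

### C.2 Proof of Proposition 1

Take $\sigma=1$, $k=\lfloor H/(w+1)\rfloor$, and $\alpha=1/(2k)$. Offers arrive at times $t_i=1+(i-1)(w+1)$ for $i\le k$. Action 1 accepts an offer. It is feasible only at these times, and only once. At each offer, the tariffs of later offers are still unannounced.

Offer $i$ comes with an observed independent fair sign $\xi_i$. The final observation is an independent sign $Y$, with mean $\alpha$ under $q^\star$ and mean $0$ under $\hat q$. Each offer reached, including an accepted one, costs $\alpha^2/2$. Accepting offer $i$ pays
$$c_{t_i}(1)-(1-\alpha)+\xi_iY,$$
including the rebate. We may take $B=4$, and $\Delta\le\alpha^2$.

Under $\hat q$, the expected positive part of an offer's conditional mean equals its fee. By backward induction, continuing has value zero. The plug-in rule therefore accepts when $c_{t_i}(1)>1-\alpha$. It ignores the signs $\xi_i$, so its true value is zero.

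Consider instead accepting when $\xi_i=1$ and $c_{t_i}(1)>1-2\alpha$. Each offer reached is accepted with probability $\alpha$ and has true expected net gain $\alpha^2-\alpha^2/2$. At least $k(1-k\alpha)=k/2$ offers are reached in expectation. Hence $\mathrm{Reg}\ge k\alpha^2/4\ge kB^2\Delta/64$. $\square$

### C.3 Proof of Theorem 2

Dividing payoffs by $\sigma$, assume $\sigma=1$. Put $V_{H+1}=F$ and define
$$Q_t(h,a;c)=c_t(a)+\mathbb E\big[V_{t+1}((h,a,z);c)\mid c_1,\dots,c_{t+w}\big],\qquad V_t=\max_{a\text{ feasible}}Q_t,$$
where $z\sim q^\star(\cdot\mid h,a)$. The recursion makes sense for all real values of the announced entries. Let $\gamma_t(h;c)$ be the difference between the two largest feasible $Q$-values. Set it to $+\infty$ if only one action is feasible.

We use three properties.

- **(P1)** $Q_t(h,a;c)-c_t(a)$ depends on the tariff only through $c_{t+1},\dots,c_{t+w}$.
- **(P2)** In each tariff entry, $Q_t$ and $V_t$ are convex with slopes in $[0,1]$.
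- **(P3)** Fix $h$ and the tariffs of all periods other than $t$. If the entries of $c_t$ are independent with densities at most $f$, then $\Pr(\gamma_t(h;c)\le y)\le A^2fy$.

The first two follow by backward induction. For (P3), each pair of actions contains a nonzero action. By (P1), a gap of at most $y$ within the pair confines that action's rebate to an interval of length $2y$. Summing over pairs gives the bound.

Put $\varepsilon(h)=B\min\{1,\sqrt{2\kappa(h)}\}$.

**Lemma 1** (First disagreement)**.** *For every possibly randomized rule $\pi$ and stopping time $\tau$,*
$$\mathbb E^\star_\pi\big[\varepsilon(h_\tau)^2\,\mathbf 1\{\tau\le H\}\big]\le2B^2\Delta. \tag{5}$$
*If $\tau$ is the first time at which $d^\star$ and $\hat d$ choose different actions, then*
$$\mathrm{Reg}\le\mathbb E^\star_{d^\star}\big[\varepsilon(h_\tau)\,\mathbf 1\{\tau\le H,\ \gamma_\tau(h_\tau;c)\le\varepsilon(h_\tau)\}\big]. \tag{6}$$

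*Proof.* Fix the tariff and any random seed. Follow $\pi$ until $\tau$, then follow a rule attaining $\kappa(h_\tau)$. The KL chain rule gives $\mathbb E[\kappa(h_\tau)\mathbf 1\{\tau\le H\}]\le\Delta$, which proves (5).

For a fixed complete tariff, $d^\star$ and $\hat d$ are deterministic closed-loop rules. By Pinsker's inequality, the expected payoff of either rule from $h$ changes by at most $B\sqrt{\kappa(h)/2}$ between the two laws. Average over unannounced entries and use the optimality of $\hat d$ under $\hat q$. The true conditional loss of following $\hat d$ from $h$ is then at most $B\sqrt{2\kappa(h)}$. It is also at most $B$.

If the rules disagree at $h$, this loss is at least $\gamma_t(h;c)$. They coincide before $\tau$, so $\mathrm{Reg}$ equals the expected conditional loss at $\tau$. This proves (6). $\square$

A *scenario* fixes $z_1$ and assigns a next observation to every history–action pair. Let $h_s(c)$ be the history obtained by running $d^\star$ against a given scenario. The $Q$-values remain those of $q^\star$, so $d^\star$ need not be optimal for the scenario.

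**Lemma 2** (Near ties along an arbitrary scenario)**.** *There is $\Gamma\le e^{C(A,\phi)\lambda(w)}$ such that, for every scenario, time $t$, and positive function $x$ on time-$t$ histories,*
$$\mathbb E_c\left[\frac{\mathbf 1\{\gamma_t(h_t(c);c)\le x(h_t(c))\}}{x(h_t(c))}\right]\le\Gamma. \tag{7}$$

*Proof.* Let $b=\lceil\log(w+16)\rceil\ge3$. Let $R\ge0$ be the least integer with $b^R\ge(R+1)(w+1)$, and put $m=(R+1)(w+1)$. Since $b^{r/2}\ge r+1$ for integers $r\ge2$,
$$R=O\big(\log(w+16)/\log\log(w+16)\big).$$
Define nested time windows
$$W_j=\{s\ge1:\ t-(R+1-j)w\le s<t\},\qquad0\le j\le R+1.$$
Then $|W_0|+1\le m$ and $W_{R+1}=\varnothing$.

*Step 1: bounded conditional densities.* At most $mA$ entries belong to the periods $W_0\cup\{t\}$. Replace each of their densities $f$ on $[0,1]$ by
$$\frac{f+1/(mA)}{1+1/(mA)}.$$
Keep the integrand of (7) unchanged. The old joint density is at most $3$ times the new one, so this replacement costs a factor of at most $3$.

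Put $K=\lceil\phi mA\rceil+1$. Each new density, conditioned on an interval of length $\ell$, is at most $K/\ell$. We work under the new law from now on.

*Step 2: choosing a scale.* Define
$$\rho=2A^{b+3}Km^2,\qquad y_j=\rho^{-j},\qquad\ell_j=\frac{y_j}{2Am},\qquad\beta_j=\frac{A^2K}{\ell_j}.$$
Each $1/\ell_j$ is an integer, and
$$m\beta_jy_{j+1}=A^{-b}. \tag{8}$$

Put $k_j=b^{R-j}$ for $j\le R$, and $k_{R+1}=0$. Let $N_j(c)$ count the times $s\in W_j$ with $\gamma_s(h_s(c);c)\le y_j$. We always have $N_0\le m\le k_0$. Taking the largest $j\le R$ with $N_j\le k_j$ shows that the events
$$\mathcal E_j=\{N_j\le k_j,\ N_{j+1}\ge k_{j+1}\},\qquad0\le j\le R,$$
cover all tariffs. We bound the contribution of each event.

*Step 3: few histories in a box.* Partition $[0,1]$ into intervals of length $\ell_j$. Condition on the interval containing each entry of the periods $W_{j+1}\cup\{t\}$, and on the exact values of all other entries. Call the resulting set of tariffs a *box*. By (P2), each $Q$-value varies by at most $mA\ell_j=y_j/2$ on the box.

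Call a history at time $s<t$ *undecided* if the action of $d^\star$ there is not constant on the box. Such a history has gap at most $y_j$ throughout the box. Indeed, a larger gap at one point would fix the maximizer everywhere.

By (P1), its time satisfies
$$s+w\ge\min(W_{j+1}\cup\{t\})\ge t-(R-j)w,$$
so $s\in W_j$. On $\mathcal E_j$, the path therefore meets at most $k_j$ undecided histories. The actions at those histories determine the path. Hence $h_t(c)$ takes at most $A^{k_j}$ values on the intersection of the box with $\mathcal E_j$.

*Step 4: many constraints per history.* Fix one such value $h$, with prefixes $h_s$. Fix a set $\mathcal T\subseteq W_{j+1}$ of size $k_{j+1}$. There are at most $m^{k_{j+1}}$ such sets. Consider the constraints
$$\gamma_s(h_s;c)\le y_{j+1}\quad(s\in\mathcal T),\qquad\gamma_t(h;c)\le x(h).$$

The histories are now fixed, so the constraint at time $s$ involves only $c_s,c_{s+1},\dots$. Integrate the constrained periods in increasing time order, applying (P3) each time. The conditional probability of all the constraints is at most
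$$(\beta_jy_{j+1})^{k_{j+1}}\,\beta_j\,x(h).$$

Divide by $x(h)$ and sum over $h$ and $\mathcal T$. By (8), the conditional contribution of $\mathcal E_j$ to (7) is at most
$$A^{k_j}(m\beta_jy_{j+1})^{k_{j+1}}\beta_j=A^{k_j-bk_{j+1}}\beta_j\le A\beta_j\le\rho^{R+1}.$$
Averaging over boxes and summing over $j$ proves (7) with $\Gamma=3(R+1)\rho^{R+1}$. Finally, $\log\rho=O_{A,\phi}(\log(w+16))$, so $\log\Gamma=O_{A,\phi}(\lambda(w))$. $\square$

The error $\Delta$ controls only rules that cannot foresee observations. The next lemma converts the scenario-wise bound into one such rule.

**Lemma 3** (One dominating rule)**.** *Let $u\ge0$ be a function on time-$t$ histories. Suppose its sum over the histories consistent with any one scenario is at most $\Gamma$. Then some randomized rule $\pi$ satisfies $u(h)\le\Gamma\prod_{s<t}\pi(a_s\mid h_s)$ for every $h$.*

*Proof.* Put $U=u$ at time $t$. For $s<t$, define
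$$U(h_s)=\sum_{a\text{ feasible}}\max_zU(h_s,a,z),\qquad\pi(a\mid h_s)=\frac{\max_zU(h_s,a,z)}{U(h_s)},$$
with $\pi$ arbitrary when the denominator vanishes. The maximizing observations form a scenario, so $U(h_1)\le\Gamma$. If $u(h)>0$, then
$$\prod_{s<t}\pi(a_s\mid h_s)\ge\prod_{s<t}\frac{U(h_{s+1})}{U(h_s)}\ge\frac{u(h)}\Gamma.\qquad\square$$

*Completion of the proof.* Fix $t$. For a time-$t$ history $h$ with $\varepsilon(h)>0$, let
$$u(h)=\frac{\Pr_c\big(d^\star\text{ selects the actions of }h\text{ along }h,\ \gamma_t(h;c)\le\varepsilon(h)\big)}{\varepsilon(h)}.$$
Set $u(h)=0$ otherwise. Apply Lemma 2 with $x=\varepsilon$ where $\varepsilon>0$, and $x=1$ elsewhere. This verifies the hypothesis of Lemma 3, which supplies a rule $\pi$.

Write $q^\star[h]$ for the product of the true observation probabilities along $h$. By (5),
$$\begin{aligned}\mathbb E^\star_{d^\star}\big[\varepsilon(h_t)\mathbf 1\{\gamma_t\le\varepsilon(h_t)\}\big]&=\sum_hq^\star[h]\,u(h)\,\varepsilon(h)^2\\&\le\Gamma\,\mathbb E^\star_\pi\,\varepsilon(h_t)^2\le2\Gamma B^2\Delta.\end{aligned}$$
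Summing over $t$ and using (6) gives $\mathrm{Reg}\le2H\Gamma B^2\Delta$. Enlarging $C$ absorbs the factor $2$. $\square$

### C.4 Proof of Corollary 1

Theorem 2 gives the upper bounds. For $w$ above a universal constant, apply Theorem 1 with horizon $w+1$ and the largest admissible $D$. Append periods in which action $0$ is forced. Every relevant tariff entry is announced at time 1, so $\log\Lambda(H,w)\gtrsim\lambda(w)$.

If $w+1>\sqrt H$, then $\lambda(w)\ge\frac12\log H$, and (1) follows. Otherwise Proposition 1 gives $\log\Lambda(H,w)\gtrsim\log H$. This also dominates $\lambda(w)$ for bounded $w$, so (1) holds in all cases.

Proposition 1 also gives $\Lambda(H,0)\ge H/64$. The last assertion follows by solving $\lambda(w)=O(\log H)$. $\square$

### C.5 Proof of Theorem 3

Again take $\sigma=1$.

**Lemma 4** (Closed-loop isolation)**.** *Along the true trajectory of $d^\star$, for every $x>0$,*
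$$\Pr\big(\min_t\gamma_t(h_t;c)\le x\big)\le4HA\phi x.$$

*Proof.* Fix $t$ and $a\ne0$. The entry $v=c_t(a)$ is announced at time $r=\max(1,t-w)$. Condition on $h_r$ and all other entries announced by then. The history $h_r$ was generated without seeing $v$, so $v$ keeps its density.

Put $f(v)=V_r(h_r;c)$. Define three conditional probabilities concerning time $t$:

- $p(v)$, that $a$ is played;
- $\nu_+(v)$, that $a$ is feasible, is not played, and is within $x$ of the best $Q$-value;
- $\nu_-(v)$, that $a$ is played and $\gamma_t\le x$.

When the entry is $v+2x$, act as if it were $v$, but switch to $a$ on the event defining $\nu_+$. When it is $v-2x$, act as if it were $v$, but switch to the runner-up on the event defining $\nu_-$. Continue optimally after time $t$. Each switch gains at least $x$, so
$$f(v\pm2x)\ge f(v)\pm2xp(v)+x\nu_\pm(v).$$
Adding the two inequalities gives
$$x\big(\nu_+(v)+\nu_-(v)\big)\le f(v+2x)+f(v-2x)-2f(v).$$

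By (P2), the right side is nonnegative on $\mathbb R$. Its integral is $4x^2\big(f'(+\infty)-f'(-\infty)\big)\le4x^2$. Hence $\mathbb E(\nu_++\nu_-)\le4\phi x$.

If $\gamma_t\le x$, one of the top two actions is nonzero, and one of these two events occurs for it. Summing over $t$ and $a$ proves the lemma. $\square$

*Part 1.* Split (6) according to whether $\varepsilon(h_\tau)\le x$. Lemma 4 and (5) give
$$\mathrm{Reg}\le4HA\phi x^2+2B^2\Delta/x.$$
Take $x^3=B^2\Delta/(4HA\phi)$, or let $x\to0$ if $\Delta=0$, and use $3\cdot4^{1/3}<5$.

*Part 2.* Let $x=\max_h\varepsilon(h)$. By (6) and Lemma 4, $\mathrm{Reg}\le4HA\phi x^2$. Also $x^2\le2B^2\max_h\kappa(h)$.

*Part 3.* Here $\gamma_t$ and $\varepsilon$ depend on the history only through the time and the state $s$. Let $\bar p_t(s)$ be the largest true probability of reaching $s$ at time $t$ under any rule. It bounds the probability that $d^\star$ reaches $s$, for every tariff.

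By (5), $\bar p_t(s)\varepsilon_t(s)^2\le2B^2\Delta$. Therefore (6) and (P3) give
$$\mathrm{Reg}\le\sum_{t,s}\bar p_t(s)\,A^2\phi\,\varepsilon_t(s)^2\le2HSA^2\phi B^2\Delta.\qquad\square$$
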